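# A SHORT CONVERGENCE PROOF FOR AN INERTIAL SELF-ADAPTIVE ALGORITHM FOR SPLIT COMMON FIXED-POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Li proved that their inertial self-adaptive algorithm converges weakly for every solvable split common fixed-point problem in Hilbert spaces with quasi-nonexpansive operators $U,T$ such that $I-U$ and $I-T$ are demiclosed at the origin. We give a short, self-contained proof of this theorem under their conditions on the parameters. The main observation is that the primal-dual update is an average of two points, so that its estimate follows from convexity. The same proof allows any relaxation parameter of $U$ in $(0,1/(2-\lambda))$ instead of $(0,1/2]$, where $\lambda>0$ is the limit of the nonincreasing dual parameters. For $\lambda<1$, an example shows that this bound cannot be increased.

**Keywords.** Split common fixed-point problem; Quasi-nonexpansive operator; Inertial method; Dual variable; Weak convergence.

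## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be bounded and linear. Given operators $U$ on $H_1$ and $T$ on $H_2$ with fixed point sets $F(U)$ and $F(T)$, the split common fixed-point problem (SCFP) of Censor and Segal [1] asks for a point $x$ with
$$x\in F(U),\qquad Ax\in F(T).\tag{1.1}$$
When the fixed point sets are given as closed convex sets $C$ and $Q$, this is the split feasibility problem (SFP) of Censor and Elfving [2]:
$$x\in C,\qquad Ax\in Q.\tag{1.2}$$

Byrne [3] solved (1.2) by the CQ iteration $x_{k+1}=P_C(x_k-\gamma A^*(I-P_Q)Ax_k)$, where $P_C$ and $P_Q$ are the metric projections. It was carried over to directed operators in [1] and to relaxed quasi-nonexpansive operators by Moudafi [4]. The admissible stepsizes in these methods depend on $\|A\|$. López et al. [5] removed this dependence by computing the stepsize from the current residual; see Cegielski [6] for the resulting operator.

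Following the primal-dual method of Chen, Huang and Zhang [7], Zhao and Zong [8] added a dual variable to the CQ iteration. Zhao and Hou [9] gave a self-adaptive version for directed operators:
$$\begin{cases}u_k=x_k-\gamma_kA^*(I-T)Ax_k,\\ \omega_{k+1}=(I-U)(u_k+(1-\lambda)\omega_k),\\ x_{k+1}=u_k-\lambda\omega_{k+1}.\end{cases}\tag{1.3}$$

Inertial methods, which go back to Polyak [10], start each step from an extrapolation of the last two iterates. Their usual analysis is due to Alvarez and Attouch [11]; see also [12, 13], and [14] for the SCFP. Zhao and Li [15] combined inertia with (1.3) and proved weak convergence for quasi-nonexpansive operators [15, Theorem 3.1]. Theirs is the only proof of this theorem known to us. It expands the primal-dual cross terms, distinguishes two cases for the stepsize, and quotes a lemma on second-order difference inequalities together with Opial's lemma.

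We prove the same theorem more briefly, using no result on fixed-point iterations. The dual variable is handled by writing $u_k$ as an average of two points whose difference is $\omega_k$. The next iterate is the same average after the operator has been applied to one of the two points. The inertia is handled by one first-order inequality for the increase in squared distance caused by extrapolation. Remark 3.1 compares the two proofs and credits the ingredients that are known.

Section 2 contains the elementary facts that we need. Section 3 gives the algorithm, the proof and two corollaries. Section 4 shows by an example that the bound on the relaxation parameter in Corollary 3.1 cannot be increased, and Section 5 concludes.

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space. Strong convergence is written $\to$ and weak convergence $\rightharpoonup$. For $S:H\to H$ we put $S_\alpha=(1-\alpha)I+\alpha S$.

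**Definition 2.1.** Let $S:H\to H$.

(i) $S$ is *quasi-nonexpansive* if $F(S)\neq\emptyset$ and $\|Sx-q\|\le\|x-q\|$ whenever $x\in H$ and $q\in F(S)$.

(ii) $I-S$ is *demiclosed at the origin* if $a_j\rightharpoonup a$ and $(I-S)a_j\to0$ imply $a\in F(S)$.

For $a,b,z\in H$ and $t\in\mathbb R$,
$$\|ta+(1-t)b-z\|^2=t\|a-z\|^2+(1-t)\|b-z\|^2-t(1-t)\|a-b\|^2.\tag{2.1}$$

**Lemma 2.1** (cf. [4]). *Let $S$ be quasi-nonexpansive, $q\in F(S)$, $\alpha\in(0,1)$, $x\in H$ and $r=(I-S_\alpha)x$. Then*

(i) $\|r\|^2\le2\alpha\langle r,x-q\rangle$;

(ii) $\|S_\alpha x-q\|^2\le\|x-q\|^2-\frac{1-\alpha}{\alpha}\|r\|^2$.

*Proof.* Since $Sx=x-r/\alpha$, expanding $\|x-q-r/\alpha\|^2\le\|x-q\|^2$ gives (i). Expanding $\|x-q-r\|^2$ and using (i) gives (ii). □

## 3. The Algorithm and Its Convergence

The standing assumptions are those of [15]:

(A1) $U:H_1\to H_1$ and $T:H_2\to H_2$ are quasi-nonexpansive, and $A:H_1\to H_2$ is a nonzero bounded linear operator;

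(A2) the set $\Gamma$ of solutions of (1.1) is nonempty.

**Algorithm 3.1** (Zhao and Li [15]).

*Initialization:* Fix $\alpha_1\in(0,\frac12]$, $\alpha_2\in(0,1)$, $\eta\in[0,1)$ and $\gamma>0$. Fix sequences $\lambda_k\in(0,1]$, $\rho_k\in(0,1/\alpha_2)$ and $\varepsilon_k\ge0$ with $\sum_k\varepsilon_k<\infty$. Take any $x_0,x_1\in H_1$ and $\omega_0=\omega_1\in H_1$.

*Iterative step:* For $k\ge1$, choose $\beta_k$ with
$$0\le\beta_k\le\eta,\qquad \beta_k\big(\|x_k-x_{k-1}\|^2+\|\omega_{k-1}\|^2\big)\le\varepsilon_k.\tag{3.1}$$
Put $y_k=x_k+\beta_k(x_k-x_{k-1})$, $s_k=(I-T_{\alpha_2})Ay_k$ and
$$\gamma_k=\begin{cases}\rho_k\|s_k\|^2/\|A^*s_k\|^2,&s_k\ne0,\\ \gamma,&s_k=0.\end{cases}\tag{3.2}$$
Then compute
$$\begin{cases}g_k=\gamma_kA^*s_k,\qquad u_k=y_k-g_k,\qquad v_k=u_k+(1-\lambda_{k+1})\omega_k,\\ \omega_{k+1}=(I-U_{\alpha_1})v_k,\\ x_{k+1}=u_k-\lambda_{k+1}\omega_{k+1}.\end{cases}$$

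Condition (3.1) is the condition $0\le\beta_k\le\bar\beta_k$ of [15] with the denominator cleared.

The first lemma treats the step from $y_k$ to $u_k$.

**Lemma 3.1.** *The stepsize $\gamma_k$ is well defined, $\rho_k\|s_k\|\le\|A\|\|g_k\|$, and, for every $z\in\Gamma$,*
$$\|u_k-z\|^2\le\|y_k-z\|^2-\Big(\frac1{\alpha_2\rho_k}-1\Big)\|g_k\|^2.$$

*Proof.* Lemma 2.1(i) with $x=Ay_k$ and $q=Az$ gives $\|s_k\|^2\le2\alpha_2\langle A^*s_k,y_k-z\rangle$. Thus $s_k\neq0$ forces $A^*s_k\ne0$, and $\gamma_k$ is well defined. Both lines of (3.2) satisfy $\gamma_k\|A^*s_k\|^2=\rho_k\|s_k\|^2$. Hence
$$\rho_k\|s_k\|^2\le\|A\|\|g_k\|\|s_k\|,\qquad \|g_k\|^2=\gamma_k\rho_k\|s_k\|^2\le2\alpha_2\rho_k\langle g_k,y_k-z\rangle.$$
The first inequality gives the bound on $s_k$. Inserting the second into the expansion of $\|y_k-z-g_k\|^2$ gives the bound on $u_k$. □

The second lemma treats the step from $u_k$ to $x_{k+1}$.

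**Lemma 3.2.** *For every $z\in\Gamma$,*
$$\|x_{k+1}-z\|^2+\lambda_{k+1}\|\omega_{k+1}\|^2\le\|u_k-z\|^2+\lambda_{k+1}(1-\lambda_{k+1})\|\omega_k\|^2.$$

*Proof.* Let $t=\lambda_{k+1}$ and $p_k=v_k-\omega_k$. Then
$$u_k=t\,v_k+(1-t)p_k,\qquad x_{k+1}=t\,U_{\alpha_1}v_k+(1-t)p_k.\tag{3.3}$$
We use in turn convexity, Lemma 2.1(ii) with $\alpha_1\le\frac12$, and (2.1):
$$\begin{aligned}\|x_{k+1}-z\|^2&\le t\|U_{\alpha_1}v_k-z\|^2+(1-t)\|p_k-z\|^2\\ &\le t\|v_k-z\|^2+(1-t)\|p_k-z\|^2-t\|\omega_{k+1}\|^2\\ &=\|u_k-z\|^2+t(1-t)\|\omega_k\|^2-t\|\omega_{k+1}\|^2.\qquad\square\end{aligned}$$

**Theorem 3.1** ([15, Theorem 3.1]). *Assume (A1) and (A2), and suppose that $I-U$ and $I-T$ are demiclosed at the origin. Suppose also that $\{\lambda_k\}$ is nonincreasing and that*
$$\liminf_{k\to\infty}\lambda_k>0,\qquad 0<\liminf_{k\to\infty}\rho_k\le\limsup_{k\to\infty}\rho_k<\frac1{\alpha_2}.$$
*Then the iterates of Algorithm 3.1 satisfy $\omega_k\to0$ and $x_k\rightharpoonup x^*$ for some $x^*\in\Gamma$. In particular, $(\omega_k,x_k)\rightharpoonup(0,x^*)$.*

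*Proof.* The numbers $\lambda=\inf_k\lambda_k$ and $c=\inf_k\big(\frac1{\alpha_2\rho_k}-1\big)$ are positive. Fix $z\in\Gamma$ and put
$$d_k=\|x_k-z\|^2+\lambda_k\|\omega_k\|^2,\qquad e_k=\max\{0,\ \|y_k-z\|^2-\|x_k-z\|^2\}.$$
Since $\lambda_{k+1}(1-\lambda_{k+1})\le\lambda_k-\lambda^2$, Lemmas 3.1 and 3.2 give
$$d_{k+1}+c\|g_k\|^2+\lambda^2\|\omega_k\|^2\le d_k+e_k.\tag{3.4}$$

We first show that $\sum_ke_k<\infty$. By (3.4), $\|x_{k+1}-z\|^2-\|x_k-z\|^2\le e_k+\|\omega_k\|^2$. Write $\beta=\beta_{k+1}$. Identity (2.1) with $t=1+\beta$, followed by (3.1), yields
$$\begin{aligned}\|y_{k+1}-z\|^2-\|x_{k+1}-z\|^2&=\beta\big(\|x_{k+1}-z\|^2-\|x_k-z\|^2\big)+\beta(1+\beta)\|x_{k+1}-x_k\|^2\\ &\le\beta e_k+2\beta\big(\|\omega_k\|^2+\|x_{k+1}-x_k\|^2\big)\\ &\le\eta e_k+2\varepsilon_{k+1}.\end{aligned}$$
Thus $e_{k+1}\le\eta e_k+2\varepsilon_{k+1}$. Summing gives $(1-\eta)\sum_{k=1}^ne_k\le e_1+2\sum_k\varepsilon_k$ for every $n$, as required.

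By (3.4), the nonnegative sequence $d_k+\sum_{j\ge k}e_j$ decreases at step $k$ by at least $c\|g_k\|^2+\lambda^2\|\omega_k\|^2$. It therefore converges, and
$$g_k\to0,\qquad\omega_k\to0,\qquad\lim_{k\to\infty}\|x_k-z\|\ \text{ exists for every }z\in\Gamma.\tag{3.5}$$

Since $\|y_k-x_k\|^2\le\varepsilon_k$ by (3.1), both $y_k-x_k$ and $v_k-x_k$ tend to $0$. By (3.5), Lemma 3.1 and $\inf_k\rho_k>0$,
$$\alpha_1(I-U)v_k=\omega_{k+1}\to0,\qquad\alpha_2(I-T)Ay_k=s_k\to0.$$
If $x_{k_j}\rightharpoonup a$, then $v_{k_j}\rightharpoonup a$ and $Ay_{k_j}\rightharpoonup Aa$, so $a\in\Gamma$ by demiclosedness.

Finally, let $a$ and $b$ be weak limits of subsequences of $\{x_k\}$. Both lie in $\Gamma$, so by (3.5)
$$2\langle x_k,a-b\rangle=\|x_k-b\|^2-\|x_k-a\|^2+\|a\|^2-\|b\|^2$$
converges. Hence $\langle a,a-b\rangle=\langle b,a-b\rangle$, that is, $a=b$. The bounded sequence $\{x_k\}$ thus has exactly one weak cluster point $x^*\in\Gamma$, and $x_k\rightharpoonup x^*$. □

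**Remark 3.1.** As in [15], the proof passes from a Fejér-type inequality to weak convergence. It is shorter for three reasons.

(i) The representation (3.3), which we have not found in earlier work, replaces the cross-term computation in [15, Lemma 3.2]. It also explains the term $\lambda_{k+1}(1-\lambda_{k+1})\|\omega_k\|^2$, which is the variance of the two averaged points.

(ii) The inertia enters only through $e_k$, which satisfies a first-order inequality. No second-order inequality for $d_k$ is formed, so [15, Lemma 2.2] is not needed.

(iii) The stepsize is used only through $\gamma_k\|A^*s_k\|^2=\rho_k\|s_k\|^2$. The proof of the theorem therefore has no case distinction and no quotients of residuals. It also does not need $x_{k+1}-x_k\to0$.

The remaining ideas are known. The quantity $d_k$ is taken from [15] and descends from the weighted norm of [7]. The inequality of Lemma 3.2 is a weakened form of [15, (3.4)]. Lemma 3.1 is the standard estimate for this stepsize; see [5] and [6, Theorem 8]. Summing positive parts against the factor $\eta<1$ is the idea of Alvarez and Attouch [11], and the last paragraph of the proof is Opial's argument [16].

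The restriction $\alpha_1\le\frac12$ was used only once, and it can be weakened.

**Corollary 3.1.** *Theorem 3.1 remains true if the condition $\alpha_1\in(0,\frac12]$ is replaced by $0<\alpha_1<1/(2-\lambda)$, where $\lambda=\inf_k\lambda_k$.*

*Proof.* We may assume $\alpha_1>\frac12$. Then $\mu=(1-\alpha_1)/\alpha_1$ lies in $(1-\lambda,1)$. The proof of Lemma 3.2 gives its inequality with $\mu\lambda_{k+1}\|\omega_{k+1}\|^2$ in place of $\lambda_{k+1}\|\omega_{k+1}\|^2$. Moreover,
$$\lambda_{k+1}(1-\lambda_{k+1})\le\lambda_k(1-\lambda)\le\mu\lambda_k-\lambda(\mu+\lambda-1).$$
So (3.4) holds for $d_k=\|x_k-z\|^2+\mu\lambda_k\|\omega_k\|^2$, with $\lambda^2$ replaced by $\lambda(\mu+\lambda-1)>0$. Since $\mu\lambda_k\le1$, the rest of the proof is unchanged. □

We also recover the application to the SFP given in [15].

**Corollary 3.2.** *Let $C\subseteq H_1$ and $Q\subseteq H_2$ be closed and convex, let $A\ne0$, and suppose that (1.2) has a solution. Run Algorithm 3.1 with $\alpha_2=\frac12$ and with $P_C,P_Q$ in place of $U_{\alpha_1},T_{\alpha_2}$. If $\{\lambda_k\}$ and $\{\rho_k\}$ are as in Theorem 3.1, then $\omega_k\to0$ and $\{x_k\}$ converges weakly to a solution of (1.2).*

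*Proof.* The operators $U=2P_C-I$ and $T=2P_Q-I$ are nonexpansive, and $I-S$ is demiclosed at the origin for every nonexpansive operator $S$ on a Hilbert space [17, Chapter 4]. Since $F(U)=C$ and $F(T)=Q$, Theorem 3.1 applies with $\alpha_1=\alpha_2=\frac12$. □

## 4. An Example

For $\lambda=1$, Corollary 3.1 covers every $\alpha_1\in(0,1)$. For $\lambda<1$, the following exact computation shows that the bound $1/(2-\lambda)$ cannot be increased, even without inertia. We make no claim about the endpoint $\alpha_1=1/(2-\lambda)$.

**Example 4.1.** Let $0<\lambda<1$ and $1/(2-\lambda)<\alpha_1<1$. Take $H_1=H_2=\mathbb C$, viewed as $\mathbb R^2$, with $A=T=I$, $\beta_k\equiv0$ and $\lambda_k\equiv\lambda$. Then $u_k=x_k$ for any admissible choice of the other parameters.

The number $(\alpha_1^{-1}-\lambda)/(2-2\lambda)$ lies in $(\frac12,1)$, so it is the real part of some $\zeta\ne1$ with $|\zeta|=1$. Put
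$$m=\frac{\lambda}{1-\zeta}+(1-\lambda)\bar\zeta.$$
Since $\operatorname{Re}\frac1{1-\zeta}=\frac12$, we have $\operatorname{Re}(\alpha_1m)=\frac12$, and so $|\alpha_1m-1|=|\alpha_1m|$. Hence
$$Ux=\Big(1-\frac1{\alpha_1m}\Big)x$$
is a rotation different from $I$. Thus (A1), (A2) and the demiclosedness assumptions hold, with $\Gamma=\{0\}$. Also, $(I-U_{\alpha_1})v=v/m$.

Start from $\omega_0=\omega_1=\zeta$ and $x_0=x_1=\lambda\zeta^2/(1-\zeta)$. If
$$\omega_k=\zeta^k,\qquad x_k=\frac{\lambda\zeta^{k+1}}{1-\zeta},$$
then $v_k=m\zeta^{k+1}$, so $\omega_{k+1}=\zeta^{k+1}$ and $x_{k+1}=\lambda\zeta^{k+2}/(1-\zeta)$. By induction these formulas hold for all $k\ge1$. Therefore $|x_{k+1}-x_k|=\lambda$ for all $k\ge1$, and $\{x_k\}$ does not converge.

## 5. The Conclusion

The convergence theorem of Zhao and Li follows, under its original hypotheses, from the standard stepsize estimate, the averaging formula (3.3) and one scalar recursion. With the other hypotheses unchanged, the same argument covers $0<\alpha_1<1/(2-\lambda)$. For $\lambda<1$ and each $\alpha_1\in(1/(2-\lambda),1)$, convergence can fail already for a rotation of the plane.
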